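# Generic stability and small-amplitude convergence of data assimilation for the nonlinear one-dimensional shallow water equations with three gauges

Claude

*Autonomous unpublished manuscript*

## Abstract

A wave governed by the one-dimensional shallow water equations (SWE) is released from rest over a flat bottom, and its height is recorded for a finite time at a few fixed gauges. Neither the support nor the bandwidth of the initial height is known. In the linear model, no finite number of gauges gives Lipschitz stability without loss of derivatives. We prove that nonlinearity generically removes this obstruction, and that exactly three gauges are needed.

Fix any three gauges and a record longer than the crossing time of the array. Near each wave in an open dense set of smooth subcritical waves, of arbitrary amplitude, the records determine the initial height on their domain of dependence, with Lipschitz stability in a sufficiently high Sobolev norm. Two gauges never give even local uniqueness. For waves of small amplitude $\varepsilon$, under an explicit generic condition on the profile and an explicit bound on the record length, stability holds in $L^2$ with constant $O(1/\varepsilon)$. In that regime a projected gradient descent for the least-squares cost converges geometrically from every starting guess of size $O(\varepsilon)$ in $H^2$, including zero.

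## 1. Introduction

This paper concerns the number of height gauges needed to reconstruct a nonlinear long wave. A gauge measures only one of the two state variables. It cannot separate waves moving to the right from waves moving to the left, so the current must be inferred by comparing different gauges.

We work with the surface displacement $\eta$ and the velocity $u$ on the real line:

$$
\eta_t+((1+\eta)u)_x=0,\qquad u_t+(\tfrac12u^2+\eta)_x=0,\qquad \eta(x,0)=\phi(x),\quad u(x,0)=0. \tag{1.1}
$$

The linear model is $\eta_t+u_x=u_t+\eta_x=0$.

Kevlahan, Khan and Protas [15] asked how little height information suffices for variational assimilation to recover $\phi$. For the linear model they derived a Nyquist-type sufficient condition: two gauges should be closer than half the shortest wavelength. They treated (1.1) numerically. With two gauges the linear and nonlinear models behaved almost identically, while with four the nonlinear model gave smaller errors. That observation is the starting point here.

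For linear waves, observation and control at fixed points lead to small divisors. See Dáger and Zuazua [9] and, for point sources and circle rotations, Ammari and Sini [1]. One remedy is to move the point [5, 14].

The nonlinear results known to us use richer data. The boundary observability theory of Li [18] combines observations with known boundary conditions. The tsunami reconstruction in [22] uses both height and velocity at a buoy, and the observers in [2, 4] use spatially distributed measurements. For variational assimilation, Cox [8] studied uniqueness of the minimizer for Burgers' equation. The general convergence theorem of [11] is local and assumes a tangential cone condition.

We ask whether finite height records alone determine a solution of (1.1) stably. As in the minimization of [15], no support constraint is imposed on $\phi$. The results are as follows.

1. The linear model is not Lipschitz stable between Sobolev norms of equal order, for any finite number of gauges. For smooth subcritical solutions of (1.1), two gauges never give local uniqueness (Proposition 2.2).
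2. Three gauges in arbitrary positions give local Lipschitz stability for an open dense set of smooth subcritical waves, provided the record is longer than the crossing time (Theorem 4.1). The amplitude need not be small. The Sobolev index depends on the wave.
3. For $\phi=\varepsilon f$ with $\varepsilon$ small, an explicit condition on $f$ and the record length gives $L^2$ stability among all initial heights of $H^2$ norm at most $c_0\sqrt\varepsilon$ (Theorem 4.2). Under the same condition, gradient descent projected onto an $H^2$ ball of radius $O(\varepsilon)$ converges geometrically from every point of the ball (Theorem 5.1).

The mechanism is geometric. An error that a gauge does not see is reflected by that gauge. Three gauges therefore define two round-trip maps of the time axis, and an invisible error must be compatible with both. In the linear model these maps are commuting translations. In the nonlinear model they generically have hyperbolic cycles, near which a sufficiently regular error cannot hide.

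Several ideas come from elsewhere. Circle maps of reflected characteristics go back to John [13]. Estimates at their hyperbolic cycles are central to the theory of internal wave attractors [6, 10], and related conditions that depend on regularity appear in [17]. We also use genericity arguments of the kind introduced by Peixoto [19], smoothing by transversal integration [21], compactness–uniqueness [3], and Polyak's gradient inequality [20]. Coron's water tank [7] is an earlier case where the nonlinear SWE have a control property that their linearization lacks. We know of no earlier stability or convergence theorem for (1.1) from finite height records at fixed points alone.

Section 2 formulates the problem and proves the negative results. Section 3 studies the round-trip maps. Sections 4 and 5 treat stability and convergence, and Section 6 concludes.

## 2. Data assimilation with records of finite length

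Unless stated otherwise, the gauges are at $x_1=-a$, $x_2=0$, $x_3=b$, with $a,b>0$. Let $y[\phi]$ be the vector of records $\eta(x_j,t)$, $0\le t\le T$. Given the true initial height $\phi^{(t)}$, variational assimilation minimizes

$$
\mathcal J(\phi)=\tfrac12\big\|y[\phi]-y[\phi^{(t)}]\big\|_{L^2(0,T)}^2. \tag{2.1}
$$

Put $c=\sqrt{1+\eta}$ and introduce the Riemann invariants $U=(p,q)=(c-1+u/2,\ c-1-u/2)$. Then $u=p-q$, and measuring $\eta$ is equivalent to measuring $z=p+q$, since $\eta=z+z^2/4$. For a vector $W=(W_1,W_2)$ let

$$
\ell_+(W)=\tfrac32W_1-\tfrac12W_2,\qquad \ell_-(W)=\tfrac32W_2-\tfrac12W_1,\qquad B(W)=\operatorname{diag}(\ell_+(W),-\ell_-(W)).
$$

System (1.1) becomes

$$
U_t+\Lambda(U)U_x=0,\qquad \Lambda=\operatorname{diag}(\lambda_+,-\lambda_-),\qquad \lambda_\pm=c\pm u=1+\ell_\pm(U). \tag{2.2}
$$

Thus $p$ and $q$ are constant along the characteristics $C_+$ and $C_-$, given by $dx/dt=\pm\lambda_\pm$. A solution is *subcritical* if $\lambda_\pm>0$. In that case the system can also be solved *sideways*, with $x$ as the evolution variable.

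We call $W$ *symmetric* if $W_1(x,-t)=W_2(x,t)$. Since $u(x,0)=0$, solutions extend symmetrically to $|t|\le T$, and we always use this extension. The linearized operator is

$$
\mathcal LW=W_t+\Lambda(U)W_x+B(W)U_x.
$$

The difference $W=\tilde U-U$ of two solutions satisfies

$$
W_t+\Lambda(U)W_x+B(W)\tilde U_x=0,\qquad\text{that is,}\qquad \mathcal LW=-B(W)W_x. \tag{2.3}
$$

We use the classical existence theory [16, 18] in the following form. Smooth solutions of the Cauchy, sideways and mixed problems on compact intervals persist under small compatible perturbations of the data, and depend smoothly on parameters. Initial heights of small $H^2$ norm $\rho$ give solutions on $[0,T]$ whose $H^2$ and $C^1$ norms are $O(\rho)$.

The table collects the remaining notation.

| Symbol | Meaning |
|---|---|
| $Q$ | the rectangle $[x_1,x_3]\times[-T,T]$ |
| $\Vert W\Vert_s$ | $\sup_{x_1\le x\le x_3}\Vert W(x,\cdot)\Vert_{H^s(-T,T)}$, the norm of a space $X^s$ |
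| $\Delta(\phi)$ | the region $0\le t\le T$ between the $C_+$ through $(x_1,T)$ and the $C_-$ through $(x_3,T)$, together with its mirror image in $t=0$ |
| $D(\phi)$ | the section $t=0$ of $\Delta(\phi)$, which is the domain of dependence of the records |
| $d_j=(W_1+W_2)(x_j,\cdot)$ | the measured part of a perturbation $W$ |
| $v=(W_1-W_2)(0,\cdot)$ | its unmeasured velocity at the middle gauge |

**Lemma 2.1.** *Let $U$ be a subcritical $C^1$ solution, and let $W_t+\Lambda(U)W_x+KW=G$ with $K$ a bounded matrix function. Suppose that the characteristics from $(x_1,0)$ and $(x_3,0)$ reach $x=0$ before a time $t_1\le T$.*

*(a) The norm $\|W\|_0$ and the $L^2$ norms of $W$ on the time sections of $\Delta$ are at most $C(\|W(\cdot,0)\|_{L^2(D)}+\|G\|_{L^2(\Delta)})$.*

*(b) $\|W\|_s\le C(\|v\|_{H^s(-t_1,t_1)}+\|d\|_{H^s(-T,T)}+\|G\|_s)$. This uses the equation only in $Q$.*

*(c) If $G=0$, then $\|W(\cdot,0)\|_{H^s(D)}\le C\|W\|_s$.*

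*Here $s=0$, or $s$ is any positive integer if $U$ and $K$ are smooth. In (b), finiteness of the right side implies $W\in X^s$.*

*Proof.* These are the standard energy estimates. Part (a) holds because no characteristic enters $\Delta\cap\{t>0\}$ through its sides. For (b), the sideways problem from $x=0$ controls $W$ near $[x_1,x_3]\times\{0\}$. The mixed problem with boundary values $d_1,d_3$ then controls it in $Q$. For (c), solve sideways from the three gauges. Higher derivatives are treated by solving the system for $W_x$ and differentiating in $t$. ∎

The first part of the next proposition is the familiar small-divisor obstruction.

**Proposition 2.2.** *Let $T<\infty$.*

*(i) In the linear model, for any finite set of gauges, any integer $s\ge0$ and any bounded open interval $I$, there is no estimate $\|\phi\|_{H^s(I)}\le C\|y[\phi]\|_{H^s(0,T)}$.*

*(ii) For (1.1) with two gauges, every $\phi\in H^\infty(\mathbb R)$ whose solution is smooth and subcritical on $[0,T]$ is an $H^\infty$ limit of initial heights that have the same records and differ from $\phi$ between the gauges.*

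*Proof.* (i) Dirichlet's approximation theorem gives $\nu_n\to\infty$ with $\sin(\nu_nx_j)\to0$ for every $j$. The initial height $\sin(\nu_nx)$, cut off far away, has records $\sin(\nu_nx_j)\cos(\nu_nt)$.

(ii) Extend the solution slightly beyond $T$. Let $\psi\ne0$ be smooth and supported strictly between the gauges. Solve the mixed problem between them with initial state $(\phi+\mu\psi,0)$ and the original heights as boundary values. Then continue sideways from each gauge.

For small $\mu$ this gives a smooth symmetric solution on a fixed neighbourhood of $\Delta(\phi)$, which tends to the original solution as $\mu\to0$. By symmetry its initial velocity vanishes. Join its initial height to $\phi$ by a cutoff outside a neighbourhood of $D(\phi)$. ∎

## 3. Reflected characteristics in the nonlinear setting

Start at $(0,t)$ and follow $C_+$ to $x_3$, arriving at time $\theta_3(t)$. Then follow $C_-$ back to $x=0$, arriving at time $\tau_3(t)$. We call this path a *loop*, and its two segments its *sides*. The loop through $x_1$ defines $\theta_1$ and $\tau_1$ in the same way. The maps $\tau_j$ are increasing, $\tau_j(t)>t$, and symmetry gives $\tau_j(-\tau_j(t))=-t$.

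Call $\phi\in H^\infty(\mathbb R)$ *admissible* if its solution is smooth and subcritical on $[0,T]$ and

$$
\tau_1\tau_3(-T)<T. \tag{3.1}
$$

Condition (3.1) is what we mean by a record longer than the crossing time. It holds whenever $\lambda_\pm>(a+b)/T$. The admissible heights form an open subset $\mathcal S$ of the Fréchet space $H^\infty(\mathbb R)$.

For $\phi\in\mathcal S$ there is a unique $t_*\in(0,T)$ with $\tau_1\tau_3(-t_*)=t_*$. By symmetry, also $\tau_3\tau_1(-t_*)=t_*$. Since $\tau_j(-t_*)<t_*$, symmetry gives $\theta_j(-t_*)<0$, so Lemma 2.1 applies with $t_1=t_*$.

Put $t_c=\tau_3(-t_*)$ and define

$$
\Phi=\tau_1\ \text{ on }[-t_*,t_c),\qquad \Phi=\tau_3^{-1}\ \text{ on }[t_c,t_*).
$$

The two images are $[-t_c,t_*)$ and $[-t_*,-t_c)$. Once $\pm t_*$ are identified, $\Phi$ is therefore a piecewise smooth circle homeomorphism. In the linear model it is a rotation.

A *cycle* is a fixed point $t_0$ of a composition $g$ of the maps $\tau_j^{\pm1}$, together with the intermediate times. These times, its *vertices*, must lie in $(-T,T)$. A cycle is *hyperbolic* if $g'(t_0)\ne1$. It is *simple* if its vertices are distinct and each step is $\tau_1$ or $\tau_3^{-1}$.

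The *central cycle* is the fixed point $-t_*$ of $(\tau_3\tau_1)^{-1}\tau_1\tau_3$. By symmetry its multiplier is $[(\tau_1\tau_3)'(-t_*)]^2$. We call $\phi$ *nondegenerate* if the central cycle and all simple cycles are hyperbolic.

To perturb cycles, we need the derivative $V$ of $U$ with respect to $\phi$ in a compactly supported direction $\psi$. It is symmetric and solves $\mathcal LV=0$. Let $\alpha(x,t)$ be the point where the $C_+$ through $(x,t)$ meets $t=0$. Let $A>0$ solve $dA/dt=-\frac32p_xA$ along $C_+$, with $A=1/(2c)$ at $t=0$. Then

$$
V_1=A\,\psi(\alpha)+V_1^\sharp, \tag{3.2}
$$

where the local $C^0$, $C^1$ and $X^s$ norms of $V_1^\sharp$ are bounded by the local $C^0$, $C^1$ and $H^s$ norms of a primitive $\Psi$ of $\psi$.

To see this, note that the two characteristic families are transversal. Adding a smooth multiple of $\Psi(\alpha(x,-t))$ to $A\psi(\alpha)$, and symmetrically in the second component, therefore cancels the coupling terms containing $\psi$. What remains solves the linearized system with data and source containing only $\Psi$.

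**Lemma 3.1.** *Nondegenerate heights are residual, and hence dense, in $\mathcal S$.*

*Proof.* Differentiating $dt/dx=\pm1/\lambda_\pm$ shows that the arrival time along a $C_\pm$ side varies by

$$
-\int\kappa\,\ell_\pm(V)\,|dx|,
$$

where $\kappa$ is smooth and positive.

Consider a simple cycle, and let $t_m$ be the largest absolute value of a vertex. Let $\Gamma$ be the $C_+$ through $(0,t_m)$, let $\xi=\alpha(0,t_m)$, and let $\bar\Gamma$ be the mirror image of $\Gamma$.

If $t_m$ is a vertex, it is entered by a $\tau_1$ step with a side on $\Gamma$. If $-t_m$ is a vertex, it is left by a $\tau_1$ step with a side on $\bar\Gamma$. No $\tau_3^{-1}$ step has a side on either curve, because such a loop has an end outside $[-t_m,t_m]$.

Take $\psi=\chi((x-\xi)/h)$, with $\chi\in C_c^\infty$ and $\chi(0)=1$, and let $h\to0$. By (3.2), $V$ stays bounded. Moreover, $V_1$ tends to $A>0$ on $\Gamma$ and to zero elsewhere, and symmetrically for $V_2$. The variation of $g(t_0)$ therefore has a strictly negative limit.

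Thus, near each simple cycle, $g(t)-t$ has nonzero derivative in some fixed direction $\psi$. Sard's theorem along the lines $\phi+\mu\psi$ shows that the heights with a nonhyperbolic fixed point in a small compact interval form a locally closed, nowhere dense set. There are countably many compositions, and by separability countably many such neighbourhoods suffice.

For the central cycle, $\log(\tau_1\tau_3)'(-t_*)$ is the integral of $\partial_t(\lambda_\pm^{-1})\,|dx|$ over its two loops. Let $\Gamma$ pass through $(0,t_*)$, and take $\psi=h\chi((x-\xi)/h)$ with $\chi'(0)=1$. Then $V$ and the variation of the path are $O(h)$, while

$$
\partial_tV_1=A\alpha_t\psi'(\alpha)+O(h).
$$

Only the last of the four sides lies on $\Gamma$ or $\bar\Gamma$, so the variation of the integral has a nonzero limit. Hence the multiplier differs from one on an open dense set. ∎

**Lemma 3.2.** *If $\phi$ is nondegenerate, then $\Phi$ has finitely many periodic points. There is a finite family $\mathcal C$ of hyperbolic cycles such that every forward and every backward orbit of $\Phi$ comes arbitrarily close to a vertex of $\mathcal C$.*

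*Proof.* Denjoy's theorem, in the form of [12, Ch. VI], states that a piecewise $C^2$ circle homeomorphism with derivative bounded away from zero and irrational rotation number is conjugate to a rotation. In that case all half-orbits are dense, and the central cycle suffices.

If the rotation number is rational, all periodic points have the same period $n$, and every half-orbit tends to a periodic orbit. On either side of a periodic point, $\Phi^n$ agrees with the composition belonging to a simple cycle. These cycles are hyperbolic, so periodic points are isolated and hence finite in number. Take these cycles for $\mathcal C$. ∎

## 4. Sufficient conditions for stable reconstruction

### 4.1 Waves of arbitrary amplitude

**Theorem 4.1.** *Fix $a,b,T>0$. Every $\phi$ in an open dense subset of $\mathcal S$ has a neighbourhood $\mathcal N$ in $H^\infty(\mathbb R)$, an integer $s$ and a constant $C$ such that*

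$$
\|\phi_1-\phi_2\|_{H^s(D(\phi_1))}\le C\,\|y[\phi_1]-y[\phi_2]\|_{H^s(0,T)}\qquad\text{for all }\phi_1,\phi_2\in\mathcal N. \tag{4.1}
$$

*Proof.* The property is open by its form, so we prove density.

*Step 1: relations along loops.* Suppose $\mathcal LW=G$ in $Q$. Along $C_+$ and $C_-$, respectively,

$$
\frac{dW_1}{dt}+\tfrac32p_xW_1=\tfrac12p_xW_2+G_1,\qquad
\frac{dW_2}{dt}-\tfrac32q_xW_2=-\tfrac12q_xW_1+G_2.
$$

Integrate along a loop and use $W_1+W_2=d_i$ wherever it meets a gauge. This gives

$$
R_j:=v\circ\tau_j-\omega_jv=\mathcal D_jd+\mathcal G_jG+\mathcal T_jW,\qquad j=1,3. \tag{4.2}
$$

Here $\omega_j$ is smooth and positive, and all the following terms have smooth weights:

- $\mathcal D_jd$ combines the values of $d$ at the three points where the loop meets a gauge.
- $\mathcal G_jG$ integrates $G_1$ over the $C_+$ side and $G_2$ over the $C_-$ side.
- $\mathcal T_jW$ integrates $W_2$ over the $C_+$ side and $W_1$ over the $C_-$ side.

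The last term gains a derivative:

$$
\|\mathcal T_jW\|_{H^s}\le C(\|W\|_{s-1}+\|G\|_{s-1}). \tag{4.3}
$$

Indeed, differentiating the integral over the $C_+$ side produces $\partial_tW_2$. Along that side,

$$
\frac{dW_2}{dx}=(\lambda_+^{-1}+\lambda_-^{-1})\,\partial_tW_2+\text{undifferentiated terms in }W,G,
$$

so an integration by parts removes the derivative. The other side is treated in the same way.

*Step 2: two regularity rules.* Let $v\in H^{s-1}$. Call the loop from $t$ to $\tau_j(t)$ *regular* if $R_j$ is $H^s$ near $t$.

(A) If a loop is regular and $v$ is $H^s$ near one end, then $v$ is $H^s$ near the other end.

(B) If every loop of a hyperbolic cycle is regular, and $s$ exceeds a threshold depending only on $U$ and the cycle, then $v$ is $H^s$ near its vertices.

Rule (A) follows from the definition of $R_j$. For (B), invert $g$ if necessary so that $g'(t_0)<1$. On a small interval $I$ around $t_0$ we have $g(\bar I)\subset I$, $\sup g'<1$, and

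$$
v=\Omega\,v\circ g+R,
$$

with $\Omega$ smooth and $R\in H^s(I)$. Differentiating $s-1$ times gives

$$
(1-S)v^{(s-1)}\in H^1(I),\qquad Sw=\Omega\,(g')^{s-1}\,w\circ g.
$$

The norms of $S$ on $L^2(I)$ and $H^1(I)$ tend to zero as $s\to\infty$, uniformly as $I$ shrinks. The Neumann series proves (B). Both rules come with the corresponding norm estimates.

*Step 3: stability up to a finite-dimensional space.* Start from a nondegenerate height. By Lemma 3.2 and compactness, $[-t_*,t_*]$ is covered by finitely many intervals, each carried by a chain of loops into one of the intervals $I$ above. This finite configuration persists on a neighbourhood $\mathcal N_0$ of the height.

Steps 1 and 2 and Lemma 2.1(b) give an $s_0$ such that

$$
\|W\|_s\le C\big(\|d\|_{H^s}+\|\mathcal LW\|_s+\|W\|_{s-1}\big),\qquad s\ge s_0, \tag{4.4}
$$

locally uniformly on $\mathcal N_0$. They also show that $W\in X^s$ whenever the right side is finite.

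For $\phi\in\mathcal N_0$, let $\mathcal H(\phi)$ be the space of symmetric $W\in X^{s_0}$ with $\mathcal LW=0$ and $d=0$. By (4.4), its elements are smooth. A sequence for which $W$ and $\mathcal LW$ are bounded in $X^s$ is precompact in $X^{s-1}$, by the Arzelà–Ascoli theorem.

The usual compactness argument applied to (4.4) now shows that $\dim\mathcal H(\phi)$ is finite and upper semicontinuous. It also gives

$$
\|W\|_s\le C\big(\|d\|_{H^s}+\|\mathcal LW\|_s\big) \tag{4.5}
$$

for symmetric $W$ orthogonal to $\mathcal H(\phi)$ in $L^2(Q)$. If $\mathcal H(\phi)=0$, the same argument makes (4.5) uniform near $\phi$.

The dimension attains its minimum over $\mathcal N_0$ on a nonempty open set. Choose a nondegenerate $\phi$ in this set, with its family $\mathcal C$ from Lemma 3.2. Fix $s\ge s_0$ above the thresholds for $\mathcal C$. We will show that $\mathcal H(\phi)=0$.

*Step 4: differentiating an invisible perturbation.* Let $W\in\mathcal H(\phi)$ and $\psi\in C_c^\infty$. The dimension is constant near $\phi$. By compactness, the orthogonal projection $\mathcal H(\phi+\mu\psi)\to\mathcal H(\phi)$ therefore has a uniformly bounded inverse for small $\mu$. Let $W^\mu$ be the preimage of $W$. By (4.4), it is bounded in every $X^n$.

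Apply (4.5) to $(W^\mu-W)/\mu$ and let $\mu\to0$. We obtain a symmetric $Z\perp\mathcal H(\phi)$, with zero measured part, such that

$$
\mathcal LZ=G:=-B(W)V_x-B(V)W_x,\qquad \|Z\|_s\le C\|\psi\|_{H^{s+1}}. \tag{4.6}
$$

By (4.5), $Z$ is unique, so it depends linearly on $\psi$. By density, it exists for every compactly supported $\psi\in H^{s+1}$.

Choose $t\in(-t_*,t_*)$ such that:

- $t$ is not periodic for $\Phi$;
- its orbit does not contain $-t$;
- neither $t$ nor $-t$ is a vertex of $\mathcal C$.

Only countably many times are excluded, because each orientation-reversing circle map $-\Phi^n$ has two fixed points.

Let $\Gamma$ be the $C_+$ through $(0,t)$, and put $\xi=\alpha(0,t)$. Take $\psi\in H^{s+1}\setminus H^{s+2}$, smooth away from $\xi$. By (3.2),

$$
G_1=-\ell_+(W)\,A\,\alpha_x\,\psi'(\alpha)\quad\text{modulo }X^{s+1},
$$

and there is a mirror formula for $G_2$.

Apply (4.2) to $Z$. By (4.3), $\mathcal T_jZ\in H^{s+1}$. The integrating factor on a $C_+$ side is $A^{-1}$. Modulo $H^{s+1}$, that side therefore contributes to $R_j$ a smooth nonvanishing multiple of

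$$
\Theta\,\psi'(\alpha),\qquad \Theta=\int_{\text{side}}\ell_+(W)\,\alpha_x\,dt. \tag{4.7}
$$

So a loop is regular at order $s+1$ unless it has a side on $\Gamma$ or on its mirror image. Viewed as steps $\tau_1$ or $\tau_3^{-1}$, the exceptional loops are those entering $t$ or leaving $-t$. None belongs to $\mathcal C$. In the orbit of $t$, the only exceptional step is $\Phi^{-1}(t)\to t$, and its $C_-$ side is not on the mirror image of $\Gamma$.

Now use (B) at $\mathcal C$, and use (A) along the forward orbit of $t$ and the backward orbit of $\Phi^{-1}(t)$. The velocity part of $Z$ is then $H^{s+1}$ near both ends of the exceptional step. That step is therefore regular as well. Since $\psi'\notin H^{s+1}$, (4.7) forces $\Theta=0$ on its $C_+$ side. By continuity, $\Theta=0$ for every step of $\Phi$.

Write $p=p_0(\alpha)$, where $p_0=p(\cdot,0)$. Along $C_+$, the equation $\mathcal LW=0$ reads

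$$
\frac{dW_1}{dt}=-p_0'(\alpha)\,\ell_+(W)\,\alpha_x.
$$

Hence $\Theta=0$ implies that $W_1$ has the same value at both ends of the side. By symmetry, the same holds for $W_2$ on $C_-$ sides. Since $d=0$, we obtain $v\circ\Phi=v$.

By Lemma 3.2, the continuous function $v$ now takes only finitely many values on $[-t_*,t_*]$, so it is constant there. It is also odd, so it vanishes there. Lemma 2.1(b) gives $W=0$.

*Step 5: the nonlinear estimate.* Estimate (4.5) now holds for all symmetric $W$, uniformly near $\phi$. Apply it at $\phi_1$ to the difference $W$ of the solutions for $\phi_2$ and $\phi_1$. By (2.3),

$$
\|\mathcal LW\|_s\le C\|W\|_s\|W_x\|_s.
$$

This term is absorbed if $\mathcal N$ is small. Lemma 2.1(c) then gives (4.1). Since $\mathcal N_0$ can be chosen inside any nonempty open subset of $\mathcal S$, density follows. ∎

Some exceptional set is unavoidable. At $\phi=0$, estimate (4.1) would imply the linear estimate excluded by Proposition 2.2(i).

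### 4.2 Waves of small amplitude

For small waves, the failure of the round-trip maps to commute can be computed. Let $\phi^{(t)}=\varepsilon f$ with $f\in H^2(\mathbb R)$. Let $Y_j(t)=\frac12[f(x_j-t)+f(x_j+t)]$ be the linear records, and define the odd function

$$
k(t)=\tfrac32\Big(a\,[Y_1(t+b)-Y_1(t-b)]-b\,[Y_3(t+a)-Y_3(t-a)]\Big).
$$

If $a/b$ is rational, define $a_0>0$ by $a\mathbb Z+b\mathbb Z=a_0\mathbb Z$. Otherwise put $a_0=0$. Our hypothesis is

$$
T>a+b+a_0,\qquad\text{and all zeros of }k\text{ in }[0,a_0]\text{ are simple}. \tag{C}
$$

**Theorem 4.2.** *Assume (C). There are $c_0,\varepsilon_0,C>0$ such that, whenever $0<\varepsilon<\varepsilon_0$ and $\|\phi\|_{H^2}\le c_0\sqrt\varepsilon$,*

$$
\|\phi-\varepsilon f\|_{L^2(D(\phi)\cup D(\varepsilon f))}\le \frac C\varepsilon\,\|y[\phi]-y[\varepsilon f]\|_{L^2(0,T)}. \tag{4.8}
$$

*Proof.* Let $U$ be the true solution, and let tildes refer to $\phi$. Put

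$$
W=\tilde U-U,\qquad E=\|W\|_0,\qquad \delta=\|d\|_{L^2(-T,T)},\qquad \rho=c_0\sqrt\varepsilon.
$$

Then $\delta\le CE$. We may assume $\varepsilon\le\rho\le\sqrt\varepsilon$, and the constants below do not depend on $c_0$. Errors involving $E$ or $\delta$ are measured in $L^2$, on fixed compact intervals whose loops stay inside $(-T,T)$. Terms $o(\varepsilon)$ are uniform in $\phi$.

*Step 1: the round-trip maps.* The rescaled solution $U/\varepsilon$ is bounded in $H^2$ and converges in $L^2$ to the linear solution. It therefore converges in $C^1$. Integrating $dt/dx=\pm1/\lambda_\pm$ gives, in $C^1$,

$$
\tau_3(t)=t+2b+\varepsilon\Big(-\tfrac32bY_3(t+b)+\tfrac14\int_t^{t+2b}Y_2\Big)+o(\varepsilon). \tag{4.9}
$$

The formula for $\tau_1$ has $a,Y_1$ in place of $b,Y_3$. The integrals cancel in the commutator, so

$$
g:=(\tau_1\tau_3)^{-1}\tau_3\tau_1=\mathrm{id}+\varepsilon\kappa+o(\varepsilon)\quad\text{in }C^1,\qquad \kappa(t)=k(t+a+b). \tag{4.10}
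$$

This holds on compact subsets of $\{|t+a+b|<T-a-b\}$.

*Step 2: differences of travel times.* By (2.3), each component of $W$ is constant along its characteristics of $U$, up to $O(\rho E)$. Subtracting the characteristic equations and using Gronwall's inequality gives

$$
\tilde\theta_3-\theta_3=-\int_0^b\ell_+(W)\,dx+O(\rho E),
$$

with the integral taken along the $C_+$ side for $U$.

Trace both components to the middle gauge. The time $t'$ at which $W_2$ is evaluated runs from $t$ to $\tau_3(t)$, with $dt'/dx=2+O(\varepsilon)$. Hence

$$
\tilde\theta_3-\theta_3=-\tfrac32bW_1(0,t)+\tfrac14\int_t^{\tau_3(t)}W_2(0,t')\,dt'+O(\rho E). \tag{4.11}
$$

The return side adds $-\frac32bW_2(b,\theta_3(t))+\frac14\int_t^{\tau_3(t)}W_1(0,t')\,dt'+O(\rho E)$. The leading part of the sum contains only measured quantities:

$$
\tilde\tau_3-\tau_3=-\tfrac32b\,d_3\circ\theta_3+\tfrac14\int_t^{\tau_3(t)}d_2+O(\rho E)=O(\delta+\rho E). \tag{4.12}
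$$

*Step 3: an almost invariant density.* Let $w=u(0,\cdot)$ and $z_j=z(x_j,\cdot)$. Conservation of $p$ and $q$ gives the exact identity

$$
w\circ\tau_3-w=z_2+z_2\circ\tau_3-2z_3\circ\theta_3.
$$

Subtract it from the same identity for $\tilde U$. By (4.12), replacing $\tilde\tau_3$ by $\tau_3$ inside $\tilde w$ and $\tilde z_2$ costs $O(\delta+\rho^2E)$. Also,

$$
\tilde z_3\circ\tilde\theta_3-z_3\circ\theta_3=d_3\circ\tilde\theta_3+\big(\varepsilon Y_3'(t+b)+o(\varepsilon)\big)(\tilde\theta_3-\theta_3).
$$

Write $\mathcal E=\delta+(\rho^2+o(\varepsilon))E$. At the middle gauge, $W_1=(d_2+v)/2$ and $W_2=(d_2-v)/2$. Thus (4.11) yields

$$
v\circ\tau_3-v=\varepsilon Y_3'(t+b)\Big(\tfrac32b\,v+\tfrac14\int_t^{\tau_3(t)}v\Big)+O(\mathcal E). \tag{4.13}
$$

By (4.13) itself, the integral has derivative $\tau_3'\,v\circ\tau_3-v=O(\delta+\varepsilon E)$. It vanishes where $\tau_3(t)=-t$, because $v$ is odd. Its contribution can therefore be included in $O(\mathcal E)$.

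Put $\bar v=(1-\varepsilon Y_2/4)v$. Combining (4.13) with the derivative of (4.9), and reflecting in $x$ for the other loop, gives

$$
\tau_j'\;\bar v\circ\tau_j=\bar v+O(\mathcal E),\qquad j=1,3. \tag{4.14}
$$

The same relation follows for any fixed composition of the $\tau_j^{\pm1}$, and in particular for $g$.

*Step 4: a positive multiplier.* For $m\in C_c^1$, a change of variables and (4.10) give

$$
\int m\big[(g'\,\bar v\circ g)^2-\bar v^2\big]
=\int\big[(mg')\circ g^{-1}-m\big]\bar v^2
=\varepsilon\int(m\kappa'-m'\kappa)\bar v^2+o(\varepsilon)E^2.
$$

The left side is $O(\mathcal EE)$.

Suppose an open interval $I$ contains exactly one zero $t_0$ of $\kappa$, and that this zero is simple. Let $\chi\in C_c^\infty(I)$ be nonnegative, equal to one on a prescribed compact subinterval containing $t_0$, and such that $(t-t_0)\chi'\le0$. Take

$$
m=\sigma\chi\,e^{-n(t-t_0)^2},\qquad \sigma=\operatorname{sgn}\kappa'(t_0).
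$$

Then

$$
m\kappa'-m'\kappa\ge \chi\,e^{-n(t-t_0)^2}\big(\sigma\kappa'+2n|t-t_0|\,|\kappa|\big).
$$

For large $n$, the last factor is positive on $\operatorname{supp}\chi$.

Since $k$ is odd, it vanishes at zero. By (C), finitely many such intervals cover $[-a_0,a_0]-a-b$. Therefore, on an open neighbourhood $I_0$ of that set,

$$
\|\bar v\|_{L^2(I_0)}^2\le C\varepsilon^{-1}\mathcal EE. \tag{4.15}
$$

*Step 5: propagation.* We have $I_0+2a\mathbb Z+2b\mathbb Z=\mathbb R$. Each point of $[-a-b,a+b]$ can thus be moved into $I_0$ by steps $\pm2a,\pm2b$. The steps can be ordered to stay in $(-T,T)$. Indeed, while steps of both signs remain, one of them is allowed because $2T>2a+2b$. After that the path is monotone.

By compactness and (4.14), estimate (4.15) extends to $(-a-b,a+b)$. Lemma 2.1(b) gives

$$
E^2\le C\varepsilon^{-1}\delta E+C\big(c_0^2+o(1)\big)E^2.
$$

Choose $c_0$ and then $\varepsilon_0$ small, so that $E\le C\delta/\varepsilon$. Finally, apply Lemma 2.1(c) to (2.3), and again with $U$ and $\tilde U$ exchanged. ∎

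The condition on $f$ in (C) is open in $H^2$. It is also dense. Adding $\mu x^3$, cut off far away, to a smooth $f$ changes $k(t)/t$ by $-18\mu ab(a+b)$, and Sard's theorem applies. When $a/b$ is irrational, the condition is the single inequality

$$
a f'(-a-b)+b f'(a+b)\ne(a+b)f'(b-a).
$$

When $a/b$ is rational, the factor $1/\varepsilon$ in (4.8) is optimal. Adding $\varepsilon\sin(\pi x/a_0)$, cut off far away, changes the records by only $O(\varepsilon^2)$.

## 5. Convergence of the gradient iteration

Let $L_\phi:L^2(D(\phi))\to L^2(0,T)^3$ be the linearization of $y$ at $\phi$. The gradient of (2.1) is

$$
\nabla\mathcal J(\phi)=L_\phi^*r,\qquad r=y[\phi]-y[\varepsilon f].
$$

This is the adjoint gradient used in [15]. To keep the forecasts from breaking, fix $M>\|f\|_{H^2}$ and confine the iterates to

$$
\mathcal K=\{\phi:\|\phi\|_{H^2(\mathbb R)}\le M\varepsilon\}.
$$

The projection uses only the interval that influences the current records:

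$$
\phi^{(n+1)}\in\operatorname*{argmin}_{\psi\in\mathcal K}\ \big\|\psi-\phi^{(n)}+\gamma\nabla\mathcal J(\phi^{(n)})\big\|_{L^2(D(\phi^{(n)}))}. \tag{5.1}
$$

A minimizer exists by weak compactness, and any minimizer may be chosen.

**Theorem 5.1.** *There is $\gamma_0=\gamma_0(a,b,T)>0$ with the following property. Assume (C), and fix $M>\|f\|_{H^2}$ and $0<\gamma\le\gamma_0$. Then there are $c_1,C,\varepsilon_1>0$ such that, for $0<\varepsilon<\varepsilon_1$ and every $\phi^{(0)}\in\mathcal K$,*

$$
\mathcal J(\phi^{(n+1)})\le(1-c_1\varepsilon^2)\,\mathcal J(\phi^{(n)}),\qquad
\|\phi^{(n)}-\varepsilon f\|_{L^2(D(\varepsilon f))}\le C(1-c_1\varepsilon^2)^{n/2}.
$$

*Proof.* Fix $\phi\in\mathcal K$. Unmarked norms of initial heights are taken in $L^2(D(\phi))$, and those of records in $L^2(0,T)$.

*Step 1: a descent inequality.* For $\psi=\phi+e\in\mathcal K$, let

$$
\operatorname{Rem}=y[\psi]-y[\phi]-L_\phi e.
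$$

Let $(\hat\eta,\hat u)$ be the difference of the two solutions. By Lemma 2.1(a), its $L^2$ norm on each time section of $\Delta(\phi)$ is $O(\|e\|)$. Also $\|y[\psi]-y[\phi]\|\le C_1\|e\|$, where $C_1$ depends only on $a,b,T$.

The $H^2$ norm of the difference is $O(\varepsilon)$. By interpolation, its $C^1$ norm on those sections is $O(\varepsilon^{3/4}\|e\|^{1/4})$. Now $\operatorname{Rem}$ is the record of the solution of the linearized system with zero data and source $-(\hat\eta\hat u,\frac12\hat u^2)_x$. Hence

$$
\|\operatorname{Rem}\|\le C\varepsilon^{3/4}\|e\|^{5/4}. \tag{5.2}
$$

Young's inequality and $\|r\|\le C\varepsilon$ give

$$
\|r\|\,\|\operatorname{Rem}\|\le\tfrac12\|e\|^2+C\varepsilon^2\|r\|^{8/3}\le\tfrac12\|e\|^2+C\varepsilon^{8/3}\mathcal J(\phi).
$$

For $\gamma\le\gamma_0:=(1+C_1^2)^{-1}$, it follows that

$$
\mathcal J(\phi+e)\le(1+C\varepsilon^{8/3})\mathcal J(\phi)+\langle r,L_\phi e\rangle+\frac{\|e\|^2}{2\gamma}. \tag{5.3}
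$$

The step (5.1) minimizes the sum of the last two terms.

*Step 2: a good feasible direction.* Let $C_2$ be the constant in (4.8). We claim that, for small $\varepsilon$, every $\phi\in\mathcal K$ admits $\psi\in\mathcal K$ with

$$
\|\psi-\phi\|\le 2C_2\varepsilon^{-1}\|r\|,\qquad \|r+L_\phi(\psi-\phi)\|\le\tfrac12\|r\|. \tag{5.4}
$$

Suppose this fails along a sequence with $\varepsilon\to0$. Put $e=\varepsilon f-\phi$. Then

$$
r+L_\phi e=-\operatorname{Rem},\qquad \varepsilon\|e\|\le C_2\|r\|.
$$

Along a subsequence, $e/\varepsilon$ converges in $C^1_{\rm loc}$ to some $e_0\in H^2$. The intervals $D(\phi)$ converge to $D(0)$. There are three cases.

*Case 1: $e_0=0$ on $D(0)$.* Then $\|e\|=o(\varepsilon)$, and (5.2) gives $\|\operatorname{Rem}\|=o(\varepsilon\|e\|)=o(\|r\|)$. So $\psi=\varepsilon f$ satisfies (5.4).

*Case 2: $L_0e_0\ne0$.* Then $r/\varepsilon\to-L_0e_0$, while $\operatorname{Rem}=O(\varepsilon^2)$. Again $\psi=\varepsilon f$ satisfies (5.4).

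*Case 3: $L_0e_0=0$, but $e_0\not\equiv0$ on $D(0)$.* Then $\|e\|\ge c_2\varepsilon$ and $\|r\|\ge c_2\varepsilon^2$ for some $c_2>0$. The function $F=e_0/2$ is odd about each gauge, up to distance $T$.

Let $(\eta_1,u_1)$ be the linear wave with initial height $e_0$. By integration along characteristics, $\operatorname{Rem}/\varepsilon^2$ converges to the record of the solution with zero data of

$$
\eta_t+u_x=-(\eta_1u_1)_x,\qquad u_t+\eta_x=-(\tfrac12u_1^2)_x.
$$

Expanding (2.2) to second order shows that another solution of this system is $(p_2+q_2+\eta_1^2/4,\ p_2-q_2)$, where

$$
\begin{aligned}
p_2&=-F'(x-t)\Big(\tfrac32xF(x-t)-\tfrac14\int_{x-t}^{x+t}F\Big),\\
q_2&=-F'(x+t)\Big(\tfrac32xF(x+t)+\tfrac14\int_{x-t}^{x+t}F\Big).
\end{aligned}
$$

By the oddness of $F$, its height vanishes at every gauge. Its initial state is $(\zeta,0)$, with

$$
\zeta=\tfrac14e_0^2-\tfrac34x\,e_0e_0'.
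$$

Therefore $\operatorname{Rem}/\varepsilon^2\to-L_0\zeta$.

Choose $\zeta_1\in C_c^\infty$ with $\|L_0(\zeta-\zeta_1)\|<c_2/4$, and put $\psi=\varepsilon f-\varepsilon^2\zeta_1$. For small $\varepsilon$ we have $\psi\in\mathcal K$ and $\|\psi-\phi\|\le2\|e\|$. Moreover,

$$
r+L_\phi(\psi-\phi)=\varepsilon^2\big(L_0(\zeta-\zeta_1)+o(1)\big).
$$

Thus (5.4) holds in this case too, and the claim is proved.

*Step 3: the rate.* Test the minimization in (5.1) with $\phi+\mu(\psi-\phi)$, where $0\le\mu\le1$. By (5.4), the sum of the last two terms in (5.3), evaluated at the next iterate, is at most

$$
\Big(-\mu+\frac{4C_2^2\mu^2}{\gamma\varepsilon^2}\Big)\mathcal J(\phi).
$$

Take $\mu=\gamma\varepsilon^2/(8C_2^2)$. The cost is then multiplied by at most

$$
1-\frac{\gamma\varepsilon^2}{16C_2^2}+C\varepsilon^{8/3}.
$$

This proves the first assertion. The second follows from Theorem 4.2 and $\mathcal J(\phi^{(0)})\le C\varepsilon^2$. ∎

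By (5.4), every point of $\mathcal K$ with positive cost has a feasible direction of strict descent. Under the hypotheses of the theorem, $\mathcal J$ therefore has no spurious local minimum on $\mathcal K$. This includes equally spaced gauges, for which the linear cost has an infinite-dimensional family of wrong minimizers.

## 6. Conclusions

For generic smooth subcritical waves released from rest, with finite records longer than the crossing time, the minimum number of height gauges for locally stable reconstruction is three. No Nyquist or Diophantine condition on their spacing is required. The stability is a nonlinear effect, and it appears once there are two round-trip maps that can fail to commute.

This agrees qualitatively with the computations in [15], where nonlinearity improved the reconstruction only when more than two gauges were used. The contraction factor $1-c_1\varepsilon^2$ is also compatible with the very slow progress reported there for widely spaced gauges. We have not verified (C) for that example, and Theorem 5.1 does not cover the unprojected iteration used there.

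At large amplitude, Theorem 4.1 is local and does not exclude a distant wave with the same records. Convergence of the iteration is proved only at small amplitude. Bores, variable depth and two space dimensions are not treated.
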